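# When Can a Low-Fidelity Model Predict Which Controllers Are Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-fidelity controller tuning can model the log LQR cost of a system as a multiple of the log cost of a design model plus a finite error. Over an infinite horizon, this presumes that the same gains stabilize both. We determine when that is possible. The set of stabilizing gains identifies a controllable system up to sign, apart from two exceptional cases with exactly six and four solutions. With two or more independent inputs, even a conservative model must equal the true system up to two scalars. A smooth change of gain coordinates can match two stabilizing sets if and only if the controllability indices agree. Finally, for a model error $\varepsilon$ and a long horizon $H$, the auto-regressive error is at least of order $\varepsilon H$, while an affine change of coordinates reduces it to order $\varepsilon$.

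## I. Introduction

When a controller is tuned on hardware, a design model is often used to keep the experiments away from unstable gains. The model is never exact, so it matters how much of the true stability boundary an inexact model can reproduce.

Gaussian process (GP) methods combine simulated and measured costs through an error term [2], [3]. Lau, Srivastava, and Bopardikar [1] apply the linear auto-regressive (AR-1) model to the logarithm of the LQR cost and explore it with their SafeSlope algorithm. Their guarantees improve as the error GP shrinks. Later work treats unknown correlations between fidelities [4] and unverifiable norm bounds [5]. These results start from a statistical model of the costs. We ask which pairs of linear systems can satisfy the model in [1].

This is a question about sets of stabilizing gains. For one input, the convex hull of such a set is a simplex [6]. For several inputs, the set is unbounded, contractible, and regular open [7]. Work on simultaneous stabilization asks whether two systems share a stabilizing controller [8], [9]. To our knowledge, it has not been determined when one set of stabilizing static gains contains another, equals it, or can be smoothly deformed into it.

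The main contributions are as follows.

1) We classify all conservative multi-input design models, allowing the true system to have unmodeled states.

2) We find all systems with a given stabilizing set. This identifies every pair that admits an infinite-horizon AR-1 model.

3) We prove that the controllability indices classify stabilizing sets up to diffeomorphisms of the gain space. Equal indices were known to give affinely equivalent sets [7], [10]. The converse is new.

4) For finite horizons and bounded domains, we show that a change of coordinates reduces the error by a factor proportional to the horizon.

## II. Problem Overview

### A. Motivating Scenario

The true system is $z_{j+1}=Az_j+Bu_j$, with $z_j\in\mathbb R^n$, $u_j\in\mathbb R^p$, and $u_j=-Kz_j$. For positive definite $Q,R$, an initial state $z_0\neq0$, and $1\le H\le\infty$, let
$$J_H(K;z_0)=\sum_{j=0}^{H-1}\left(z_j^TQz_j+u_j^TRu_j\right),\qquad f_H=\log J_H .$$
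Hats denote the same quantities for a design model $(\hat A,\hat B)$ of equal dimensions. **Both pairs are assumed controllable.** The AR-1 model is
$$f_H(K)=\rho\hat f_H(K)+\delta(K),\tag{1}$$
where $\rho>0$ and $\delta$ is real-valued. The control problem in [1] has $H=\infty$, and its experiments use $H=20$.

### B. Stabilizing Sets

Let $r(\cdot)$ be the spectral radius and $\mathcal S=\{K:r(A-BK)<1\}$. Define
$$\chi_K(s)=\det(sI-A+BK),\qquad G_K(s)=(sI-A+BK)^{-1}B,$$
and $G=G_0$, so that $G_K=G(I+KG)^{-1}$. The expansion of $G$ at infinity lists the matrices $A^jB$, so $G$ determines $(A,B)$. For a column $g$ and a row $w$,
$$\chi_{K+gw}=\chi_K\,(1+wG_Kg),\qquad G_{K+gw}=G_K-\frac{G_Kg\,wG_K}{1+wG_Kg}.\tag{2}$$

Let $\nu_k=\operatorname{rank}[B,AB,\dots,A^{k-1}B]$ and $\nu_0=0$. These ranks are unchanged by feedback. Their increments are nonincreasing, and are positive until $\nu_k=n$. The *controllability indices* form the partition conjugate to the increments, so they carry the same information as $(\nu_k)$.

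A single initial state is enough to detect instability.

**Lemma 2.1.** *For almost every $K$, the cost $J_\infty(K;z_0)$ is finite if and only if $K\in\mathcal S$, and*
$$\lim_{H\to\infty}\frac{f_H(K)}{2H}=\max\{0,\log r(A-BK)\}.$$

*Proof.* As in [11], choose inputs that make $z_0,\dots,z_{n-1}$ independent. The construction could stop early only if the span so far contained $\operatorname{im}B$ and were $A$-invariant, which controllability excludes. Setting $Kz_j=-u_j$ makes $z_0$ cyclic for $F=A-BK$.

Cyclicity is the nonvanishing of a polynomial in $K$, so it holds almost everywhere. When it holds, $\|F^jz_0\|$ and $\|F^j\|$ are comparable uniformly in $j$. Both claims follow from $\|F^j\|\ge r(F)^j$ and Gelfand's formula. ∎

The set $\mathcal S$ is the interior of its closure [7, Sec. 4]. Two sets with this property that agree almost everywhere are equal. Hence, **for $H=\infty$, a relation (1) holds almost everywhere if and only if $\mathcal S=\hat{\mathcal S}$.**

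### C. Problem Statement

We seek the design models that are *conservative* ($\hat{\mathcal S}\subseteq\mathcal S$), *exact* ($\hat{\mathcal S}=\mathcal S$), or *exact after warping* ($\hat{\mathcal S}=\phi(\mathcal S)$ for a diffeomorphism $\phi$). Warping the inputs of a coarse model is the idea behind space mapping [12]. We also seek the size of $\delta$ when $H$ is finite.

## III. Main Results

We treat the three kinds of model in turn and then consider finite horizons.

### A. Conservative Models

**Theorem 3.1 (Multi-Input Rigidity).** *Let $\operatorname{rank}\hat B\ge2$. Fix distinct real numbers $\lambda_1,\dots,\lambda_n$, and let $\mathcal P$ be the set of gains that give $\hat A-\hat BK$ these eigenvalues. If $r(A-BK)$ is bounded on $\mathcal P$, then*
$$(A,B)=(c\hat A+dI,\ c\hat B)\tag{3}$$
*for real $c\ne0$ and $d$. Consequently, $\hat{\mathcal S}\subseteq\mathcal S$ if and only if (3) holds with $|c|+|d|\le1$.*

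*Proof.* The set $\mathcal P$ is nonempty by pole placement, and the coefficients of $\chi_K$ are bounded on it. Fix $K\in\mathcal P$. Let $w_i$ be a real left eigenvector of $\hat F=\hat A-\hat BK$ for $\lambda_i$. Controllability gives $b_i:=w_i\hat B\ne0$.

**Step 1.** Suppose $b_ig=0$. By (2) for the model, $K+tgw_i\in\mathcal P$ for all real $t$. (Such lines are used in [7] to prove unboundedness.) For the true system,
$$\chi_{K+tgw_i}=\chi_K(1+t\,w_iG_Kg).$$
Boundedness forces $w_iG_Kg=0$. Hence there are strictly proper scalar rational functions $\gamma_i$ with
$$w_iG_K=\gamma_ib_i.\tag{4}$$

**Step 2.** Suppose $b_i$ and $b_j$ are independent, and choose $g$ with $b_ig=1$ and $b_jg=0$. Then $K'=K+gw_j\in\mathcal P$. At $K'$, the model's left eigenvector for $\lambda_i$ is $w'=w_i+\alpha w_j$, where $\alpha=1/(\lambda_j-\lambda_i)$. By (2) and (4),
$$w'G_{K'}=\gamma_ib_i+(\alpha\gamma_j-\gamma_i\gamma_j)b_j.$$
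Step 1 at $K'$ makes this a multiple of $b_i+\alpha b_j$. Therefore
$$\gamma_j-\gamma_i=(\lambda_j-\lambda_i)\gamma_i\gamma_j .$$
Either both functions vanish identically, or $\lambda_i+1/\gamma_i=\lambda_j+1/\gamma_j$.

Because $\operatorname{rank}\hat B\ge2$, the graph joining independent pairs $b_i,b_j$ is connected. Since $G_K\neq0$, there is a single rational $\psi$ with $\gamma_i=1/(\psi-\lambda_i)$ for every $i$. Thus $(\psi I-\hat F)G_K=\hat B$. Multiplying on the right by $I+KG$ gives $(\psi I-\hat A)G=\hat B$, that is,
$$G=\hat G\circ\psi,\qquad\psi(\infty)=\infty.\tag{5}$$

**Step 3.** Write $\psi=\psi_1/\psi_2$ in lowest terms, with $\deg\psi_1>\deg\psi_2$. Each $\chi_K\gamma_i$ is a polynomial, so the $n$ pairwise coprime polynomials $\psi_1-\lambda_i\psi_2$ all divide $\chi_K$. Hence $\deg\psi_1=1$ and $\psi(s)=(s-d)/c$. Now (5) gives (3).

For the last claim, choose the $\lambda_i$ in $(-1,1)$, so that inclusion implies (3). Under (3), $A-BK=c(\hat A-\hat BK)+dI$. By pole placement, inclusion then holds exactly when $|c|+|d|\le1$. ∎

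Any model error outside this two-parameter family, however small, leaves gains that place the model's poles as prescribed and make the true system arbitrarily unstable. These gains may be large.

**Remark 3.1.** The rank condition is necessary. For $p=1$, the set $\hat{\mathcal S}$ is bounded. If $0<c<1$, every system sufficiently near $c(\hat A,\hat B)$ therefore satisfies $\hat{\mathcal S}\subseteq\mathcal S$.

### B. Exact Models

**Theorem 3.2 (The Stabilizing Set Identifies the System).** *The number of design models with $\hat{\mathcal S}=\mathcal S$ is exactly*

- *six, if $\operatorname{rank}B=1$ and $n=2$;*
- *four, if $\operatorname{rank}B=1$ and $n=3$;*
- *two, namely $\pm(A,B)$, in every other case.*

*Proof.* The trace of $A-BK$ is bounded on $\mathcal S$. Thus $Bg=0$ if and only if $\mathcal S+gw\subseteq\mathcal S$ for all rows $w$. Equality of the sets therefore gives $\ker B=\ker\hat B$.

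If the common rank is at least two, Theorem 3.1 in both directions gives $|c|=1$ and $d=0$. If it is one, write $B=bq$ and $\hat B=\hat bq$ for a fixed row $q$. Replacing $K$ by $qK$ reduces the problem to $p=1$.

For $p=1$, the map $K\mapsto\chi_K=\chi_0+K\operatorname{adj}(sI-A)B$ is an affine bijection onto the monic real polynomials of degree $n$. It determines $G$, and hence $(A,B)$. Every affine bijection arises in this way, by a change of basis in the companion pair of $\chi_0$. We must therefore count the affine symmetries of the set $\mathcal D_n$ of monic polynomials with all roots in the open unit disc.

Following [6], write
$$\chi=\sum_{j=0}^na_je_j,\qquad e_j=(s+1)^{n-j}(s-1)^j,\qquad\sum_ja_j=1.$$
Under $\omega=(s-1)/(s+1)$, membership in $\mathcal D_n$ means that $\sum_ja_j\omega^j$ is Hurwitz of degree $n$. This forces all $a_j>0$. Since each $e_j$ lies in $\overline{\mathcal D}_n$, the convex hull of $\overline{\mathcal D}_n$ is the simplex with these vertices. Every affine symmetry permutes them and is determined by that permutation.

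The roots of $(e_i+e_j)/2$ other than $\pm1$ solve $\omega^{|i-j|}=-1$. This midpoint therefore lies in $\overline{\mathcal D}_n$ exactly when $|i-j|\le2$. So the permutation preserves the graph on $\{0,\dots,n\}$ with edges $0<|i-j|\le2$.

For $n\ge4$, only $0$ and $n$ have degree two, while $1$ and $2$ have degrees three and four. After a possible reversal, an automorphism fixes $0,1,2$, and then each later vertex in turn. Reversal corresponds to $-(A,B)$, so there are exactly two symmetries. The same holds for $n=1$.

For $n=2$, the set $\mathcal D_2$ is the open triangle, which has six symmetries. For $n=3$, the graph has four automorphisms, generated by $0\leftrightarrow3$ and $1\leftrightarrow2$. All four preserve the Routh–Hurwitz conditions $a_j>0$ and $a_1a_2>a_0a_3$. ∎

The systems $\pm(A,B)$ have identical costs. Outside the two exceptional cases, knowing which gains are stable therefore determines the whole LQR cost and its optimal gain. In particular, an infinite-horizon AR-1 model on the gain space exists only when the low-fidelity cost is already exact.

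### C. Warped Models

**Theorem 3.3 (Classification up to Warping).** *The following are equivalent.*

*(a) The two systems have the same controllability indices.*

*(b) There are an affine bijection $\phi$ of $\mathbb R^{p\times n}$, an invertible $T$, and a constant $\kappa$ such that, for all $K$, all $z_0\ne0$, and all finite $H$,*
$$|f_H(K;z_0)-\hat f_H(\phi(K);Tz_0)|\le\kappa.\tag{6}$$

*(c) Some $C^1$ diffeomorphism of $\mathbb R^{p\times n}$ maps $\mathcal S$ onto $\hat{\mathcal S}$.*

*Proof.* Under (a), Brunovský's theorem [10] gives $L$ and invertible $T,W$ with
$$(\hat A,\hat B)=\big(T(A-BL)T^{-1},\ TBW\big).\tag{7}$$
Let $\phi(K)=W^{-1}(K-L)T^{-1}$. The trajectories then satisfy $(\hat z_j,\hat u_j)=(Tz_j,\,W^{-1}(u_j+Lz_j))$. This invertible linear map does not depend on $K$ or $j$. The positive definite stage costs are therefore uniformly comparable, which gives (b).

Lemma 2.1 and regular openness give (b)⇒(c). The implication (c)⇒(a) is proved in the Appendix. ∎

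If any smooth warp matches the stabilizing sets, then an affine one does, and it keeps the error bounded even at unstable gains. If the indices differ, no smooth warp works, although both sets are contractible.

### D. Finite Horizons

For finite $H$, equation (1) can always be taken as the definition of $\delta$. What matters is then its size. Let $\varepsilon=\|(\hat A,\hat B)-(A,B)\|$.

**Theorem 3.4 (Size of the AR-1 Error).** *Fix $A,B,Q,R$ and a bounded open set $\mathcal X$ of gains. Suppose that, for some $K\in\mathcal X$, the matrix $A-BK$ has an eigenvalue of modulus greater than one. If $n=2$, suppose this eigenvalue is real. Then there are $\kappa_1,\kappa_2,\varepsilon_0>0$ such that every design model with $\varepsilon\le\varepsilon_0$ satisfies the following.*

- *Without warping,*
$$\liminf_{H\to\infty}\ \frac1H\,\inf_{\rho\in\mathbb R}\int_{\mathcal X}|f_H-\rho\hat f_H|\,dK\ \ge\ \kappa_1\varepsilon .$$
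- *If the controllability indices agree, then (6) holds with $\kappa=\kappa_2\varepsilon$.*

The proof is in the Appendix. By the first point, the mean square of $\delta$ grows at least as $\varepsilon^2H^2$, whatever the direction of the model error. The second point removes the dependence on $H$. Its hypothesis is automatic for small $\varepsilon$ when $\nu_k=\min\{n,kp\}$, which covers all single-input systems and generic multi-input systems.

## IV. Numerical Results

The example in [1] has
$$A=\begin{bmatrix}0.785&-0.260\\-0.260&0.315\end{bmatrix},\quad B=\begin{bmatrix}1.475\\0.607\end{bmatrix},$$
$$\hat A=\begin{bmatrix}0.700&-0.306\\-0.306&0.342\end{bmatrix},\quad \hat B=\begin{bmatrix}1.543\\0.524\end{bmatrix}.$$
Its two stabilizing sets already differ on the search grid. At $K=[2.1,\,-2.5]$, the spectral radius is about $0.893$ for the model and $1.011$ for the true system.

This example falls in the first exceptional case of Theorem 3.2. Exchanging $a_1$ and $a_2$ sends $s^2+c_1s+c_0$ to
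$$s^2+\tfrac12(c_1+3c_0-1)s+\tfrac12(1+c_1-c_0).$$
The corresponding system is
$$A'\approx\begin{bmatrix}0.707&-1.049\\-0.183&0.073\end{bmatrix},\quad B'\approx\begin{bmatrix}-0.196\\-0.986\end{bmatrix}.$$
It is far from $\pm(A,B)$, yet before rounding it has exactly the same stabilizing gains.

## V. Discussion and Extensions

### A. Extension to Unmodeled Dynamics

Let the true system now be a minimal triple $(A,B,C)$ of any order, with $n$ outputs and $u_j=-KCz_j$. Put $G=C(sI-A)^{-1}B\ne0$ and $\mathcal S=\{K:r(A-BKC)<1\}$.

**Theorem 5.1 (Rigidity for Any Order).** *If $\operatorname{rank}\hat B\ge2$, then $\hat{\mathcal S}\subseteq\mathcal S$ if and only if $G=\hat G\circ\psi$ for a nonconstant real rational $\psi$ with $|\psi(s)|\ge1$ whenever $|s|\ge1$.*

*Proof.* The identities (2) also hold for output feedback. Steps 1 and 2 of Theorem 3.1 thus show that inclusion implies (5).

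If $G=\hat G\circ\psi$, then $G_K=\hat G_K\circ\psi$ for every $K$. By minimality, the true closed-loop eigenvalues are the preimages under $\psi$ of the model's eigenvalues. Since $n\ge2$, every point of the open disc is an eigenvalue of some stable $\hat A-\hat BK$. Inclusion therefore holds exactly when the preimage of the open disc lies in the open disc. ∎

Substitutions of this kind are known as generalized frequency variables [13]. The theorem shows that they account for every conservative multi-input model.

### B. Scope

These results do not contradict the guarantees in [1], which assume an AR-1 prior on a finite grid. They describe what that prior must accommodate when the domain includes unstable gains. The warp in (6) depends on the true system and would have to be learned, as $\rho$ is. We give no sample bound for learning it.

## VI. Conclusion

A stabilizing set determines its system up to at most six possibilities, and its smooth geometry determines exactly the controllability indices. Rescaling the low-fidelity cost cannot correct a misplaced stability boundary, while warping the gains can whenever the indices agree. Learning such a warp safely is a natural next problem.

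## Appendix

We first complete Theorem 3.3 by reading eigenvalue multiplicities from the singularities of $\partial\mathcal S$. The reduction to blocks follows Arnold's approach to stability boundaries [14]. The normals in Lemma A.2(ii) are instances of the regular subgradients of Burke and Overton [15].

For an open set $U$ and $x\in\partial U$, we use two sets of covectors.

- $\mathcal N$ consists of all $\xi$ with $\xi(y-x)\le o(\|y-x\|)$ as $y\to x$ in $\overline U$.
- $\mathcal L$ consists of all limits of conormal vectors, of any length and sign, at smooth boundary points tending to $x$. A point is *smooth* if, near it, $U=\{\varphi<0\}$ for a $C^1$ function with $d\varphi\ne0$.

Conormal lines vary continuously along the smooth boundary, so $\mathcal L$ can be computed from any dense subset of the smooth points.

Call two pairs $(\mathcal N,\mathcal L)$ *isomorphic* if a linear bijection between their spans carries one pair onto the other. A $C^1$ diffeomorphism preserves the pair up to isomorphism. So does taking a product with a vector space, and hence so does taking a preimage under a submersion.

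Suppose $F=A-BK$ has $r(F)=1$. List its distinct eigenvalues $\lambda_i$ with $|\lambda_i|=1$ and $\operatorname{Im}\lambda_i\ge0$. Each defines a *block*, whose size $m_i$ is the algebraic multiplicity. Its field $\mathbb F_i$ is $\mathbb R$ if $\lambda_i=\pm1$ and $\mathbb C$ otherwise. Let $\mathcal H_i$ be the set of Hurwitz matrices in $\mathbb F_i^{m_i\times m_i}$.

**Lemma A.1 (Local Model).** *We have $K\in\partial\mathcal S$. The pair of $\mathcal S$ at $K$ is isomorphic to that of $\prod_i\mathcal H_i$ at a tuple of nilpotent matrices $N_i$. Moreover, $N_i=0$ exactly when $\lambda_i$ is semisimple.*

*Proof.* The map $\Theta(K,T)=T(A-BK)T^{-1}$ is a submersion everywhere. By conjugation, it suffices to check this at $T=I$. A matrix $Y$ that annihilates the image of the differential under the trace pairing satisfies $YB=0$ and $YF=FY$. Then $YF^jB=0$ for all $j$, so $Y=0$.

For $X$ near $F$, let $P_i(X)$ be the spectral projector for the eigenvalues near $\lambda_i$. Apply it to a fixed basis of $\operatorname{im}P_i(F)$, chosen real if $\lambda_i$ is real. Let $X_i$ be the matrix of $X$ in the resulting basis, and put $M_i=\log(\bar\lambda_iX_i)$.

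The map $X\mapsto(M_i)$ is smooth. Varying the blocks while keeping the spectral subspaces of $F$ fixed gives a smooth local right inverse, so it is a submersion near $F$. There, $r(X)<1$ exactly when every $M_i$ is Hurwitz. Take $N_i=M_i(F)$ and compose with $\Theta$. ∎

Identify covectors with tuples $(Y_i)$ through $\sum_i\operatorname{Re}\operatorname{tr}(Y_iM_i)$. Call a boundary point of $\prod_i\mathcal H_i$ *generic* if its spectrum on the imaginary axis is one simple eigenvalue, or one simple conjugate pair in a real block. Generic points are dense in the boundary, as one sees by shifting the other diagonal blocks of a Schur form to the left. They are smooth, and their conormal line is spanned by the corresponding spectral projector. It follows that
$$\mathcal N=\bigoplus_i\mathcal N_i,\qquad\mathcal L=\bigcup_i\mathcal L_i,$$
where $(\mathcal N_i,\mathcal L_i)$ is the pair of $\mathcal H_i$ at $N_i$, placed in the $i$-th summand.

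Elements of $\mathcal L_i$ are limits of real multiples of these projectors. They therefore commute with $N_i$, have real trace, and have rank at most two over $\mathbb R$ or at most one over $\mathbb C$. The set $\mathcal L_i$ is closed. It is invariant under real scaling and under conjugation by invertible matrices that commute with $N_i$. Let $V_i$ be its real span.

**Lemma A.2 (One Block).** *Consider a block of size $m$ with nilpotent matrix $N$.*

*(i) If $N=0$, then $\mathcal N_i=\mathbb R_{\ge0}I$, and $\mathcal L_i$ contains the rank-one idempotents, which span $V_i$. Let $\tau_i$ be the least number of elements of $\mathcal L_i$ with sum $I$. Then*
$$(\dim V_i,\tau_i)=\begin{cases}(m^2,\lceil m/2\rceil),&\mathbb F_i=\mathbb R,\\(2m^2-1,\ m),&\mathbb F_i=\mathbb C.\end{cases}$$

*(ii) In general, $\mathcal N_i$ contains $I$, $N$, and $\pm N^2$. For a complex block, it also contains $\pm\mathrm iN$.*

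*Proof.* (ii) Let $M$ be Hurwitz with eigenvalues $\mu_j$, and let $\eta=\|M-N\|\to0$. Then $\operatorname{Re}\operatorname{tr}M<0$, $\sum_j|\operatorname{Re}\mu_j|=O(\eta)$, and $\max_j|\mu_j|\to0$. Hence
$$\operatorname{Re}\operatorname{tr}M^2\le o(\eta),\qquad\operatorname{Im}\operatorname{tr}M^2=o(\eta),\qquad\operatorname{Re}\operatorname{tr}M^3=o(\eta).$$
Now use $\operatorname{tr}M^k=k\operatorname{tr}(N^{k-1}(M-N))+O(\eta^2)$.

(i) The cone $\overline{\mathcal H}_i$ contains $-I$, all nilpotent matrices, and, in the complex case, $\pm\mathrm iI$. Nilpotent matrices span the traceless matrices. Together with (ii), this gives $\mathcal N_i=\mathbb R_{\ge0}I$.

For a rank-one idempotent $P$, the generic points $-t(I-P)$, $t\downarrow0$, show that $P\in\mathcal L_i$. For a real rank-two idempotent, add $t$ times a quarter-turn on its range. The rank bounds then give $\tau_i$. Finally, the real span of the rank-one idempotents is the space of matrices with real trace. ∎

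Next, we show that these invariants recognize repeated semisimple eigenvalues. Simple eigenvalues must be excluded, because the exceptional symmetries of Theorem 3.2 can exchange real and complex ones.

**Lemma A.3 (Recognition of Multiplicities).** *Suppose the pairs at $K\in\partial\mathcal S$ and $\hat K\in\partial\hat{\mathcal S}$ are isomorphic. If every block at $K$ is semisimple of size at least two, then every block at $\hat K$ is semisimple. Moreover, the blocks correspond bijectively with equal fields and sizes.*

*Proof.* Let $D$ be the isomorphism. The subspaces $DV_i$ are independent and cover $\hat{\mathcal L}$. Each has dimension at least four and meets $\hat{\mathcal N}$ in a single ray.

The rank-one idempotents in $V_i$ form a connected real-analytic manifold, which $D$ maps into $\bigcup_j\hat V_j$. Such a manifold, if covered by finitely many subspaces, lies in one of them. Thus each $DV_i$ lies in one $\hat V_j$. Since both families span the same space, each $\hat V_j$ is the sum of the $DV_i$ it contains.

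**Step 1: every block at $\hat K$ is semisimple.** Suppose block $j$ has $N\ne0$. Since $\mathcal N$ contains no line, Lemma A.2(ii) shows that the block is real and $N^2=0$.

Decompose the block into Jordan chains, with projectors $P_a$. Write $P_a=v_aw_a$ for a chain of length one, and $NP_a=v_aw_a$ for a chain of length two. In both cases $Nv_a=0$ and $w_aN=0$.

We have $P_a,\,v_aw_a\in\hat{\mathcal L}_j$. To see this, subtract $tI$ on the other chains and let $t\downarrow0$. If chain $a$ has length two, also replace its Jordan block by
$$\begin{bmatrix}0&1\\-t&0\end{bmatrix}\quad\text{or}\quad\begin{bmatrix}0&1\\0&-t\end{bmatrix},$$
respectively.

If there is only one chain, then $\hat V_j$ is a nonzero subspace of the two-dimensional centralizer of $N$. This contradicts $\dim DV_i\ge4$.

Otherwise, take $a\ne b$ and $X=v_aw_b$. This matrix commutes with $N$, and $X^2=0$. Conjugation by $I\pm tX$ shows that $\hat{\mathcal L}_j$ contains the lines $P_a+tX$ and $P_b+tX$. By scaling and closure, it also contains $X$. Each line lies in a single $DV_i$, and the two lines share the direction $X$. Hence one subspace $V'=DV_i$ contains every $P_a$ and every $v_aw_b$ with $a\neq b$. In particular, $I\in V'$.

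Now fix a chain $a$ of length two and any other chain $b$.

- If $b$ has length two, let $X'$ map the Jordan basis of $a$ to that of $b$ and vanish on the other chains. Conjugating $v_aw_a$ by $I+tX'$ gives the line $(v_a+tv_b)w_a$.
- If $b$ has length one, conjugating $v_bw_a$ by $I+tv_aw_b$ gives the line $(v_b+tv_a)w_a$.

In either case the line lies in $\hat{\mathcal L}_j$, and its span contains both $v_aw_a$ and $v_bw_a\in V'$. Thus $v_aw_a\in V'$, and summing over the chains of length two gives $N\in V'$.

By Lemma A.2(ii), the ray $V'\cap\hat{\mathcal N}$ now contains the independent matrices $I$ and $N$, a contradiction.

**Step 2: fields and sizes agree.** Each $\hat V_j$ now meets $\hat{\mathcal N}$ in one ray, so it equals a single $DV_i$. The map $D$ carries $\mathcal L_i$ onto $\hat{\mathcal L}_j$ and sends $I$ to a positive multiple of $I$. It therefore preserves $(\dim V_i,\tau_i)$.

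If a real block of size $m$ matched a complex block of size $m'$, then $m^2=2m'^2-1$ and $\lceil m/2\rceil=m'$. The first equation makes $m$ odd, so $m=2m'-1$. Substitution gives $m=m'=1$, which is excluded. Matched blocks thus have the same field, and hence the same size. ∎

*Proof of Theorem 3.3, (c)⇒(a).* We use the following case of Rosenbrock's structure theorem [16]. Let a real $n\times n$ matrix be diagonalizable over $\mathbb C$, with eigenvalue multiplicities $m_1\ge m_2\ge\cdots$. It is similar to some $A-BK$ if and only if $m_1+\dots+m_j\le\nu_j$ for every $j$.

Fix $k$ with $\nu_k-\nu_{k-1}\ge2$, so that $\nu_k\ge2k$. Split $\nu_k$ into $k$ integers that differ by at most one. Each is at least two. After equal parts are paired, at most two parts remain. Use the pairs as multiplicities of distinct conjugate pairs on the unit circle, and the remaining parts as multiplicities of $1$ and $-1$. Add $n-\nu_k$ simple eigenvalues in $(-1,1)$.

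Rosenbrock's inequalities hold for $j\le k$, because the balanced partition has the smallest partial sums among partitions of $\nu_k$ into $k$ parts. They hold for $j>k$, because $\nu_j\ge\min\{n,\nu_k+j-k\}$. So some $K\in\partial\mathcal S$ realizes this diagonalizable spectrum.

Let $\hat K$ be the image of $K$ under the diffeomorphism. By Lemma A.3, $\hat F=\hat A-\hat B\hat K$ has exactly $k$ distinct eigenvalues on the unit circle. They are semisimple, with total multiplicity $\nu_k$.

Let $\Pi$ be their spectral projector. A polynomial of degree $k$ annihilates $\hat F$ on $\operatorname{im}\Pi$. By controllability, the columns of $\Pi\hat F^j\hat B$ with $j<k$ therefore span $\operatorname{im}\Pi$. Hence $\hat\nu_k\ge\nu_k$.

Let $k_0$ be the last index with increment at least two, or zero if there is none. For $k>k_0$,
$$\nu_k=\min\{n,\nu_{k_0}+k-k_0\}\le\min\{n,\hat\nu_{k_0}+k-k_0\}\le\hat\nu_k.$$
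Exchanging the two systems gives $\nu_k=\hat\nu_k$ for all $k$. ∎

*Proof of Theorem 3.4.* Since $\Theta$ is an open map, $\mathcal X$ contains a closed ball $U$ on which $A-BK$ has simple eigenvalues and spectral radius greater than one. We may choose $U$ so that the radius is attained only by one real eigenvalue $\mu_1$, or only by one conjugate pair $\mu_1,\mu_2$. For $n\le2$, the hypothesis lets us take the real case.

Write $\theta=(\hat A,\hat B)$ and $\theta_0=(A,B)$. For $\theta$ near $\theta_0$, the function $\ell_\theta(K)=\log r(\hat A-\hat BK)$ is positive on $U$ and analytic in $(\theta,K)$. Choose nearly optimal $\rho_H$ along a sequence realizing the lower limit, and pass to a subsequence on which $\rho_H$ converges in $[-\infty,\infty]$. Lemma 2.1 and Fatou's lemma bound the lower limit from below by
$$2\inf_\rho\|\ell_{\theta_0}-\rho\ell_\theta\|_{L^1(U)}.\tag{8}$$

We claim that $(\theta,\rho)\mapsto\rho\ell_\theta$ has an injective derivative at $(\theta_0,1)$. Suppose a direction $(\dot A,\dot B,\dot\rho)$ gives $\dot\ell+\dot\rho\,\ell_{\theta_0}=0$ on $U$.

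Fix $K_0$ in the interior of $U$. Since the eigenvalues are simple, there is a $g$ for which $(A-BK_0,Bg)$ is controllable. On the slice $K_0+gw$, the row $w$ is an affine function of the characteristic polynomial, and so is a symmetric polynomial in the eigenvalues $\mu_1,\dots,\mu_n$. Therefore
$$q_i:=\frac{\dot\mu_i}{\mu_i}=-\frac{\dot\chi(\mu_i)}{\mu_i\chi'(\mu_i)}$$
are rational functions of $\mu\in\mathbb C^n$, and permuting the variables permutes them. In the real and complex cases, our identity reads
$$q_1+\dot\rho\log(\pm\mu_1)=0\qquad\text{or}\qquad q_1+q_2+\dot\rho\log(\mu_1\mu_2)=0.$$
It holds on an open subset of a real form of $\mathbb C^n$, and hence on a complex open set. A logarithm is not rational, so $\dot\rho=0$.

Permuting the variables now gives $q_i=0$ for all $i$ in the real case. In the complex case it gives $q_i+q_j=0$ for all $i\ne j$, and $n\ge3$ again forces $q_i=0$. Since $\deg\dot\chi<n$, we obtain $\dot\chi_{K_0}=0$.

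This holds for an open set of $K_0$, and thus for all gains. By (2), $\dot G=0$, which means $\dot A(sI-A)^{-1}B+\dot B=0$. Hence $\dot B=0$ and $\dot AA^jB=0$ for all $j$. Controllability gives $\dot A=0$, which proves the claim.

It follows that the norm in (8) is at least a constant times $\varepsilon$ when $\varepsilon\le\eta$ and $|\rho-1|\le\eta$, for some $\eta>0$. When $|\rho-1|>\eta$, it is at least $\eta\|\ell_\theta\|-\|\ell_\theta-\ell_{\theta_0}\|$, which stays bounded away from zero for small $\varepsilon$. This proves the first point.

For the second point, the systems with the same indices as $(A,B)$ form one orbit of the group action (7). This orbit is defined by rank conditions, so it is locally closed and hence an embedded submanifold. The orbit map is a submersion onto it and has a smooth local section through $(T,L,W)=(I,0,I)$. We may therefore take $T-I$, $L$, and $W-I$ to be $O(\varepsilon)$. The stage costs in the proof of Theorem 3.3 then agree up to a factor $1+O(\varepsilon)$, which gives (6) with $\kappa=O(\varepsilon)$. ∎
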